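# REGRESSION WITH BOUNDED NOISE IN THE REAL DOMAIN: HARDNESS OF THE CHEBYSHEV CENTER OF TWO ELLIPSOIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In linear regression with a Euclidean bound on the noise and a weighted norm bound on the parameter, the best worst-case estimate is the Chebyshev center of an intersection of two ellipsoids. Beck and Eldar showed that in the complex domain it is given by a semidefinite program with three variables, whatever the dimension $n$. We prove that the real problem is of a different nature. Any finite family of rational ellipsoids can be transformed in polynomial time into two real ellipsoids whose intersection has Chebyshev radius $1$ if the family has a common point, and smaller radius otherwise. The construction has three consequences. First, the squared real radius can have algebraic degree $2^{\Omega(n)}$, so an exact formulation with rational coefficients and degree polynomial in $n$ can require $\Omega(n/\log n)$ variables. Second, comparing it exactly with a rational number is PosSLP-hard. Third, the comparison is P-hard even with an exponentially small gap, whereas the exact complex problem is in NC. Finally, we show that the exact comparison takes polynomial time if one of the two real ellipsoids is a ball, and is PosSLP-hard for three complex ellipsoids.

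**Key words.** Chebyshev center, bounded error estimation, nonconvex quadratic optimization, algebraic degree, PosSLP

**AMS subject classifications.** 90C20, 90C22, 90C60, 68Q17

## 1. Introduction.

Suppose that $z\in\mathbb F^n$, where $\mathbb F$ is $\mathbb R$ or $\mathbb C$, is to be estimated from $b=Az+w$. All that is known is that $\|w\|^2\le\rho$ and $\|Lz\|^2\le\eta$. The vectors consistent with this information form the feasible parameter set

$$\mathrm{FPS}=\{z\in\mathbb F^n:\ \|Lz\|^2\le\eta,\ \|Az-b\|^2\le\rho\}.$$

The smallest squared error that an estimator can guarantee is

$$R_{\mathbb F}^2=\min_{\hat z\in\mathbb F^n}\ \max_{z\in\mathrm{FPS}}\|z-\hat z\|^2. \tag{1}$$

The minimizer is the Chebyshev center, and $R_{\mathbb F}$ is the Chebyshev radius.

Beck and Eldar [6] proved, under strict feasibility and a definiteness assumption, that $R_{\mathbb C}^2$ is the value of

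$$\begin{array}{ll}\min\limits_{\alpha_1,\alpha_2\ge0}&\alpha_1\eta+\alpha_2(\rho-\|b\|^2)+\alpha_2^2\,b^*A(\alpha_1L^*L+\alpha_2A^*A)^{-1}A^*b\\ \text{s.t.}&\alpha_1L^*L+\alpha_2A^*A\succeq I.\end{array} \tag{2}$$

This is equivalent to a semidefinite program (SDP) with three variables and matrices of order at most $n+1$. Over $\mathbb R$, problem (2) gives only an upper bound. Our subject is whether some other small problem gives the exact answer in the real domain.

**1.1. The real domain.** The known results point toward a positive answer. Foucart and Liao [12, 13] proved that the relaxation is exact over $\mathbb R$ in special cases, notably when $L$ is an orthogonal projector and the observations are orthonormal. The inner problem in (1) is a Celis–Dennis–Tapia problem. Its duality gap was characterized by Ai and Zhang [1], and Bienstock [8] showed that it can be solved to accuracy $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$. Cen, Xia, Gao, and Yang [11] obtained a polynomial-time method, again to a prescribed accuracy, for (1) itself.

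The inner problem is tractable even in exact arithmetic, because systems with a fixed number of quadratic constraints can be decided in polynomial time [4, 15]. Thus the worst-case error of any given rational estimate can be compared exactly with a rational threshold. The NP-hardness theorem of Xia, Yang, and Wang [21] for Chebyshev centers needs an unbounded number of constraints.

We show that the answer is nevertheless negative. The obstacle is the outer, convex, minimization. Two real ellipsoids can touch an enclosing sphere along a set rich enough to encode any number of other ellipsoids.

**1.2. Paper layout and main results.** Call an instance $(A,L,b,\eta,\rho)$ *regular* if its entries are rational, $A$ and $L$ have full column rank, and some real vector satisfies both constraints strictly. Let $\mathrm{RADIUS}_{\mathbb F}$ be the problem of deciding, for a regular instance and a rational $r$, whether $R_{\mathbb F}^2\ge r$. Section 2 collects standard tools and records that $R_{\mathbb C}^2$ has degree $n^{O(1)}$ and that $\mathrm{RADIUS}_{\mathbb C}$ is in NC.

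Section 3 contains the main result, Theorem 3.4, which reduces the feasibility problem for any finite family of rational ellipsoids to $\mathrm{RADIUS}_{\mathbb R}$. The matrices $A^TA$ and $L^TL$ can be taken arbitrarily close to $I$, so ill-conditioning plays no part.

Section 4 derives three separations between the two fields.

* There are regular instances for which $R_{\mathbb R}^2$ has degree at least $2^{\lfloor n/8\rfloor-3}$. This excludes, unconditionally, a real counterpart of (2) with rational coefficients, polynomial degree, and a bounded number of variables.
* $\mathrm{RADIUS}_{\mathbb R}$ is PosSLP-hard. A polynomial-time algorithm for it would therefore give one for the sum-of-square-roots problem [2].
* Computing $R_{\mathbb R}^2$ to a prescribed number of bits is P-hard.

Section 5 shows that $\mathrm{RADIUS}_{\mathbb R}$ is in P when $L=I$, and that a third constraint makes the complex problem PosSLP-hard.

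The construction starts from the classical fact that orthogonal null vectors of a Lorentz form are parallel. Lorentz cones are used to strengthen relaxations of two-ellipsoid problems in [10], and systems of three quadrics are studied in [9]. Algebraic degree as an obstruction in geometric optimization goes back to Bajaj [3]; sums of square roots play this role in [18]. Tarasov and Vyalyi [20] proved PosSLP-hardness for general SDPs. We need it for bounded ellipsoids, and prove that version in the appendix.

**1.3. Notation.** An ellipsoid is always bounded and has nonempty interior. For a quadratic form $P$, the associated symmetric bilinear form is $P(x,x')$, and forms are identified with their matrices. The Chebyshev radius of a compact set $\Omega$ is $\operatorname{rad}\Omega$. Algebraic degrees are taken over $\mathbb Q$, and running times refer to the bit model. NC is the class of problems solvable in polylogarithmic time on polynomially many processors.

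## 2. Enclosing balls and exact computation: A review.

For a probability measure $\mu$, write $\operatorname{Var}\mu=\mathbb E\|z-\mathbb Ez\|^2$.

**LEMMA 2.1.** *Let $\Omega$ be compact and nonempty. Then $(\operatorname{rad}\Omega)^2$ is the maximum of $\operatorname{Var}\mu$ over probability measures on $\Omega$.*

*Suppose that $\Omega$ lies in the ball with center $c$ and radius $r$, and let $\Sigma=\{z\in\Omega:\|z-c\|=r\}$ be the contact set. Then $\operatorname{rad}\Omega=r$ if and only if $c\in\operatorname{conv}\Sigma$. In that case the maximizing measures are those on $\Sigma$ with mean $c$.*

*Proof.* We have $\operatorname{Var}\mu=\mathbb E\|z-c\|^2-\|\mathbb Ez-c\|^2\le r^2$, with equality exactly when $\mu$ is supported on $\Sigma$ and has mean $c$. If $c\notin\operatorname{conv}\Sigma$, a separating direction gives a small displacement of $c$ after which all of $\Omega$ is at distance less than $r$. Applying both observations to the smallest enclosing ball gives the variance formula, and the remaining claims follow. ∎

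**LEMMA 2.2.** *Given a rational $H\succ0$ of order $n$, one can compute in polynomial time a rational matrix $G$ with $G^TG=H$. There also exists such a matrix with $4n$ rows.*

*Proof.* An $LDL^T$ factorization reduces the claim to writing a positive rational $a/b=ab/b^2$ as a sum of squares. Each power of two in the binary expansion of $ab$ is a sum of at most two squares. For the second claim, use Lagrange's four-square theorem. ∎

Hence any two rational ellipsoids $(z-a_i)^TH_i(z-a_i)\le r_i$ with a common interior point give a regular instance. Take

$$L^TL=H_1,\quad A^TA=H_2,\quad b=A(a_2-a_1),\quad \eta=r_1,\quad\rho=r_2. \tag{3}$$

Its FPS is the intersection of the ellipsoids, translated by $-a_1$.

**LEMMA 2.3** (see [5, Chapter 14]). *Let $v\ge1$ and $D\ge2$. Let $S\subseteq\mathbb R^v$ be defined by a finite Boolean combination of polynomial inequalities with rational coefficients and degree at most $D$. Let $g$ be a quotient of two such polynomials, defined on $S$. If $\inf_Sg$ is finite, it is algebraic of degree $D^{O(v)}$.*

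Indeed, quantifier elimination describes $g(S)$ by rational univariate polynomials of degree $D^{O(v)}$, and the infimum is a boundary point of $g(S)$. The lemma covers matrix inequalities of order at most $D$ that are linear in the variables, since $M\succeq0$ if and only if all coefficients of $\det(\lambda I+M)$ are nonnegative.

**PROPOSITION 2.4.** *For regular instances, $R_{\mathbb C}^2$ has degree $(n+1)^{O(1)}$, and $\mathrm{RADIUS}_{\mathbb C}$ is in NC, hence in P.*

*Proof.* For the degree, apply Lemma 2.3 to the three-variable SDP of [6, Corollary 3.2]. The condition $R_{\mathbb C}^2<r$ is an existential sentence in three variables whose polynomials are obtained from determinants. Sentences with a fixed number of variables and densely encoded polynomials are decidable in NC [19]. ∎

## 3. Two ellipsoids that simulate many.

We encode a feasibility problem of a special shape. Its data are integers $K,m\ge2$ and $d\ge1$, a rational positive definite form $H$ on $(\mathbb R^d)^{m-1}$, positive rationals $r_1,\dots,r_K$, and vectors $a_1,\dots,a_K\in\mathbb Q^d$. Put $H_j(\xi)=H(\xi,j\xi,\dots,j^{m-2}\xi)$. The problem is to find $\xi_1,\dots,\xi_K\in\mathbb R^d$ with

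$$H_j(\xi_j)\le r_j\quad(1\le j\le K),\qquad \sum_{j=1}^Kj^l(\xi_j-a_j)=0\quad(0\le l<m). \tag{4}$$

**3.1. A moment set cut out by three quadrics.** Let $X=\mathbb R^{2K+1}\times(\mathbb R^d)^m$, with elements $x=(s_0,\dots,s_{2K};\,y_0,\dots,y_{m-1})$, and set

$$\Phi(t,\xi)=(1,t,\dots,t^{2K};\ \xi,t\xi,\dots,t^{m-1}\xi).$$

Let $x^-$ be obtained from $x$ by deleting the last entry of each of its two lists, and $x^+$ by deleting the first entry of each. Both lie in $Y=\mathbb R^{2K}\times(\mathbb R^d)^{m-1}$, whose coordinates we again number from $0$. If $s_0=1$, then $x^+=tx^-$ holds exactly when $x=\Phi(t,y_0)$.

For a polynomial $\varphi=\sum\varphi_lt^l$ of admissible degree, write $\varphi[x]=\sum\varphi_ls_l$. Let $\pi(t)=\prod_{j=1}^K(t-j)$, and let $\ell_1,\dots,\ell_K$ be the Lagrange polynomials for the nodes $1,\dots,K$. Put $C=1+\lceil\max_jr_j\rceil$ and $T=3CK^2$. Define two forms on $Y$:

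$$Q=\sum_{j=1}^K(C-r_j)\,\ell_j[\cdot]^2+\sum_{l=0}^{K-1}(t^l\pi)[\cdot]^2+H(y_0,\dots,y_{m-2}),\qquad J=Q-Cs_0^2.$$

The polynomials $\ell_j$ and $t^l\pi$ form a basis of the polynomials of degree less than $2K$, so $Q\succ0$. On $X$ define

$$g_0=J(x^-),\qquad g_1=J(x^-,x^+),\qquad g_2=J(x^+),$$

$$P=T^2g_0+g_2,\qquad u_1=-Tg_0+2g_1,\qquad u_2=-Tg_0-2g_1.$$

At $\Phi(t,\xi)$ we have $g_1=tg_0$ and $g_2=t^2g_0$. In particular,

$$P(\Phi(j,\xi))=(T^2+j^2)\,(H_j(\xi)-r_j)\qquad(1\le j\le K). \tag{5}$$

Finally, let

$$\Gamma=\{x\in X:\ s_0=1,\ P(x)=0,\ u_1(x)\le0,\ u_2(x)\le0\}.$$

**LEMMA 3.1.** *The form $P+CT^2s_0^2$ is positive definite. The set $\Gamma$ consists of the points $\Phi(t,\xi)$ at which $P$ vanishes, and $u_1=u_2=0$ on $\Gamma$.*

*Proof.* Since $t=\sum_jj\ell_j(t)$, the Cauchy–Schwarz inequality gives $s_1^2\le K^3Q(x^-)$. Therefore

$$P+CT^2s_0^2=T^2Q(x^-)-Cs_1^2+Q(x^+)\ge\tfrac12T^2Q(x^-)+Q(x^+).$$

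The right-hand side is positive definite because $x^-$ and $x^+$ together determine $x$.

Suppose that $s_0=1$ and $P(x)\le0$, and put $\tau=s_1$. The last inequality gives $Q(x^-)\le2C$, whence $\tau^2\le2CK^3\le T^2/4$. The first coordinate of $x^+-\tau x^-$ is zero, so $Q$ and $J$ agree on this vector. Thus

$$Q(x^+-\tau x^-)=g_2-2\tau g_1+\tau^2g_0=P+\alpha_1u_1+\alpha_2u_2, \tag{6}$$

where

$$\alpha_1=\frac{T^2-\tau^2-\tau T}{2T},\qquad\alpha_2=\frac{T^2-\tau^2+\tau T}{2T}.$$

Both coefficients lie in $[T/8,T]$.

If $x\in\Gamma$, the left side of (6) is nonnegative and each term on the right is nonpositive. Hence $u_1=u_2=0$ and $x=\Phi(\tau,y_0)$. Conversely, if $P$ vanishes at $\Phi(t,\xi)$, then so do $g_0$ and $g_1$, and the point lies in $\Gamma$. ∎

The multipliers in (6) vary with the point. This allows (6) to certify containments that the fixed multipliers in (2) miss.

**3.2. The convex hull of the moment set.** Let

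$$c=\frac1K\sum_{j=1}^K\Phi(j,a_j).$$

**LEMMA 3.2.** *A probability measure $\nu$ on $\Gamma$ with mean $c$ puts mass $1/K$ on each fiber $t=j$, and the conditional means $\xi_j$ of $\xi$ on these fibers solve (4). Every solution of (4) arises in this way. If (4) is solvable, then $P(c)<0$.*

*Proof.* We have $\int\pi(t)^2d\nu=(\pi^2)[c]=0$, so $\nu$ is supported on the fibers $t=1,\dots,K$. The mass of fiber $j$ is $\ell_j[c]=1/K$. By (5), $H_j(\xi)=r_j$ on this fiber, so $H_j(\xi_j)\le r_j$ by convexity. The $y$-coordinates of the identity $\int x\,d\nu=c$ are the equations in (4).

Conversely, each point of an ellipsoid is the mean of a measure on its boundary. This produces $\nu$ from a solution of (4). Such a $\nu$ is not a point mass, and $P$ is strictly convex on $\{s_0=1\}$. Hence $P(c)<\int P\,d\nu=0$. ∎

**3.3. The two ellipsoids.** Assume that $P(c)<0$. We turn the section of the cone $\{P\le0\}$ through $c$ into a Euclidean ball centered at $c$.

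The form $P$ is positive definite on the hyperplane $s_0=0$. By the law of inertia it is also positive definite on $V=\{v:P(c,v)=0\}$, a space of dimension $2K+md$. Lemma 2.2 gives a rational linear map $G:V\to\mathbb R^n$ with $\|Gv\|^2=P(v)/|P(c)|$. If running time is of no concern, any $n\ge4(2K+md)$ can be used.

Decompose $z\in\mathbb R^n$ as $z=Gv(z)+z^\perp$ with $z^\perp\perp GV$, and put $x(z)=c+v(z)$. Then

$$P(x(z))=|P(c)|\,(\|Gv(z)\|^2-1). \tag{7}$$

For $\|z\|\le1$ we have $x(z)\ne0$ and $P(x(z))\le0$, so $s_0(x(z))\neq0$. Since $s_0(c)=1$, continuity gives

$$s_0(x(z))>0\qquad(\|z\|\le1). \tag{8}$$

Let $\Lambda$ be a rational number exceeding the Lipschitz constants of $u_1(x(\cdot))$ and $u_2(x(\cdot))$ on the unit ball. Define

$$U_i(z)=u_i(x(z))+\Lambda\|z^\perp\|^2,\qquad f_i(z)=\|z\|^2-1+\varepsilon U_i(z).$$

Given a rational $\Delta\in(0,1)$, choose a rational $\varepsilon>0$ so that $f_i(0)<0$ and the quadratic part of $f_i$ is within $\Delta$ of $I$ in operator norm. Suitable $\Lambda$ and $\varepsilon$ of polynomial size are obtained from the absolute values of the coefficients. The set $\Omega=\{f_1\le0,\ f_2\le0\}$ is an intersection of two ellipsoids.

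**LEMMA 3.3.** *Assume that $P(c)<0$. Then $\Omega$ lies in the unit ball, and its contact set $\Sigma$ with the unit sphere is nonempty. Moreover, $\operatorname{rad}\Omega=1$ if and only if (4) is solvable.*

*Proof.* Let $\|z\|=1$. If $z^\perp=0$, then (7), (8), and Lemma 3.1 give $\max_iU_i(z)\ge0$, with equality exactly when $x(z)$ is a positive multiple of a point of $\Gamma$.

If $z^\perp\neq0$, put $w=Gv(z)$. Choose a unit vector $\hat w\in GV$ with $\|w-\hat w\|=1-\|w\|\le\|z^\perp\|^2$. Since $\max_iu_i(x(\hat w))\ge0$ and $x(w)=x(z)$, the choice of $\Lambda$ gives $\max_iU_i(z)>0$.

Thus $\max_if_i\ge0$ on the unit sphere. This function is convex and negative at $0$, so it is positive outside the unit ball. Hence $\Omega$ lies in the ball, and

$$\Sigma=\{z:\ \|z\|=1,\ z^\perp=0,\ x(z)/s_0(x(z))\in\Gamma\}.$$

Put $\beta(x)=P(c,x)/P(c)$. For $x\in\Gamma$ we have $\beta(x)\ne0$, because $P$ is positive definite on $V$. Then $x/\beta(x)-c\in V$, its image under $G$ is a unit vector by (7), and $\beta(x)>0$ by (8). Therefore

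$$x\longmapsto G\big(x/\beta(x)-c\big)$$

is a homeomorphism from $\Gamma$ onto $\Sigma$. In particular $\Sigma\ne\emptyset$, by (5).

Identify $\Gamma$ with $\Sigma$, and relate finite measures $\nu$ on $\Gamma$ and $\mu$ on $\Sigma$ by

$$d\mu=\beta\,d\nu. \tag{9}$$

Then $\int x\,d\nu=\int(c+v(z))\,d\mu$. This equals $c$ exactly when $\mu$ has mass $1$ and mean $0$. In that case $\nu$ also has mass $1$, as the coordinate $s_0$ shows. Lemmas 2.1 and 3.2 finish the proof. ∎

**3.4. The simulation theorem.**

**THEOREM 3.4.** *Given rational ellipsoids $E_1,\dots,E_k\subset\mathbb R^d$ and a rational $\Delta\in(0,1)$, one can compute in polynomial time a regular instance and a rational vector $z_0$ such that*

$$\|A^TA-I\|\le\Delta,\qquad\|L^TL-I\|\le\Delta,\qquad R_{\mathbb R}\le1,$$

*and the following are equivalent:*

(i) *$E_1\cap\dots\cap E_k\ne\emptyset$;*

(ii) *$R_{\mathbb R}=1$;*

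(iii) *$z_0$ is the Chebyshev center of the real FPS.*

*Proof.* Write $E_j=\{p:M_j(p-p_j)\le1\}$ with positive definite forms $M_j$. Take $K=k+2$ and $m=k+1$, and put

$$\kappa_j=(-1)^j\binom{k+1}{j-1},\qquad p_{k+1}=p_{k+2}=p_1,\qquad a_j=-\kappa_jp_j.$$

The kernel of the $(k+1)\times(k+2)$ Vandermonde matrix $(j^l)$ is spanned by $(\kappa_j)$. The equations in (4) therefore say that $\xi_j=\kappa_j(p-p_j)$ for a single vector $p\in\mathbb R^d$.

Let $\sum_{l<k}\lambda_{jl}t^l$ be the Lagrange polynomials for the nodes $1,\dots,k$, and define

$$H(y_0,\dots,y_{k-1})=\sum_{j=1}^kM_j\Big(\sum_{l<k}\lambda_{jl}y_l\Big).$$

Then $H\succ0$, and $H_j=M_j$ for $j\le k$. Set $r_j=\kappa_j^2$ for $j\le k$, and $r_j=\kappa_j^2\operatorname{tr}(M_1^{-1}H_j)$ for $j>k$. The first $k$ inequalities in (4) say that $p\in E_j$. The last two follow from $p\in E_1$. So (4) is solvable if and only if (i) holds.

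If $P(c)\ge0$, then (i) fails by Lemma 3.2. We output the one-dimensional instance $A=L=1$, $b=0$, $\eta=\rho=1/4$, with $z_0=1$.

Otherwise, convert $\Omega$ into an instance by (3), and let $z_0$ be the image of the origin under the translation. Lemma 3.3 gives $R_{\mathbb R}\le1$ and the equivalence of (i) and (ii). The worst-case error of $z_0$ is exactly $1$, so (ii) and (iii) are equivalent. All steps consist of rational linear algebra on data of polynomial size, together with Lemma 2.2. ∎

## 4. Separating the real and complex problems.

**4.1. Algebraic degree.** We now deform the construction so that a sum of square roots becomes a derivative of the radius.

**THEOREM 4.1.** *For every $n\ge32$ there is a regular instance in dimension $n$ for which $R_{\mathbb R}^2$ has degree at least $2^{\lfloor n/8\rfloor-3}$.*

*Proof.* Let $k=\lfloor n/8\rfloor-3$. In (4) take $K=k+2$, $m=2$, $d=1$, $H(y_0)=y_0^2$, and all $a_j=0$. Let $r_1,\dots,r_k$ be distinct primes. The two equations determine $\xi_{k+1}$ and $\xi_{k+2}$ from $\xi_1,\dots,\xi_k$. Choose $r_{k+1}$ and $r_{k+2}$ so large that the last two inequalities are redundant. The maximum of $\xi_1+\dots+\xi_k$ over the solutions of (4) is then

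$$\theta=\sqrt{r_1}+\dots+\sqrt{r_k},$$

which has degree $2^k$ [7]. Since (4) is solvable and $4(2K+2)\le n$, we can construct $\Omega\subset\mathbb R^n$, and $\operatorname{rad}\Omega=1$.

The form $P$ has no terms mixing $s$ and $y$, and the $y$-part of $c$ is zero. Thus $\beta$ takes a constant positive rational value $\beta_j$ on the fiber $t=j$. Define

$$q(x)=K\,y_0\sum_{j=1}^k\beta_j\,\ell_j[x],$$

and let $S$ be the rational symmetric matrix with $z^TSz=q(v(z))$. If $\mu$ is a probability measure on $\Sigma$ with mean $0$, then $q(c)=0$, (9), and Lemma 3.2 give

$$\int z^TSz\,d\mu=\int q(x(z))\,d\mu=\int\frac{q(x)}{\beta(x)}\,d\nu=\xi_1+\dots+\xi_k. \tag{10}$$

Let $\mathcal C$ be the compact set of covariance matrices of probability measures on $\Omega$. By Lemma 2.1 and (10), every $Z\in\mathcal C$ has $\operatorname{tr}Z\le1$, and the maximum of $\operatorname{tr}SZ$ among those with trace $1$ is $\theta$. For $\Omega_h=(I+hS)\Omega$ and $h>0$, Lemma 2.1 gives

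$$W(h):=\frac{(\operatorname{rad}\Omega_h)^2-1}{2h}=\max_{Z\in\mathcal C}\left\{\frac{\operatorname{tr}Z-1}{2h}+\operatorname{tr}SZ+\frac h2\operatorname{tr}S^2Z\right\}.$$

This is at least $\theta$. Hence the traces of the maximizers tend to $1$ as $h\downarrow0$, and compactness gives $W(h)\to\theta$.

The function $W$ is semialgebraic over $\mathbb Q$. So there is an irreducible $F\in\mathbb Q[h,w]$ with $F(h,W(h))=0$ on some interval $(0,h_0)$. It is not divisible by $h$, so $F(0,\cdot)$ is a nonzero polynomial vanishing at $\theta$. Consequently $\deg_wF\ge2^k$.

By Hilbert's irreducibility theorem [16, Chapter 9], there are arbitrarily large integers $N$ for which $F(1/N,\cdot)$ is irreducible over $\mathbb Q$ and has degree $\deg_wF$. For large such $N$, the number $(\operatorname{rad}\Omega_{1/N})^2$ has degree at least $2^k$. The set $\Omega_{1/N}$ is an intersection of two rational ellipsoids with a common interior point, and (3) applies. ∎

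**COROLLARY 4.2.** *For the instances of Theorem 4.1, any optimization problem as in Lemma 2.3 whose value is $R_{\mathbb R}^2$ has $v=\Omega(n/\log D)$ variables. In particular, an SDP with rational coefficients and matrices of order $n^{O(1)}$ needs $\Omega(n/\log n)$ variables.*

*Proof.* Lemma 2.3 and Theorem 4.1 give $2^{\lfloor n/8\rfloor-3}\le D^{O(v)}$. ∎

The corollary does not require convexity. It places no limit on the number of constraints, or on how the rational coefficients are computed from the instance.

**4.2. Exact decision.** PosSLP asks whether the integer computed from $1$ by a given sequence of additions, subtractions, and multiplications is positive. With an oracle for it, one can simulate polynomial-time computation with exact arithmetic at unit cost, and in particular compare a sum of square roots with an integer [2]. To our knowledge, no polynomial-time algorithm is known for either problem.

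**THEOREM 4.3.** *PosSLP reduces in polynomial time to $\mathrm{RADIUS}_{\mathbb R}$. It also reduces to deciding whether a given rational vector is the real Chebyshev center of a regular instance.*

*Proof.* Lemma A.1 reduces PosSLP to the question of whether a family of rational ellipsoids has a common point. Apply Theorem 3.4. ∎

**4.3. High accuracy.** The simulation is stable, so a separation persists for approximate computation.

**LEMMA 4.4.** *Apply Theorem 3.4 with $\Delta=1/2$ to an input of size $\sigma$. If $R_{\mathbb R}^2\ge1-\delta$ with $0<\delta\le1/2$, then some $p\in\mathbb R^d$ satisfies*

$$M_j(p-p_j)\le1+2^{\mathrm{poly}(\sigma)}\delta^{1/4}\qquad(1\le j\le k).$$

*Proof.* Since $R_{\mathbb R}^2>1/4$, we are in the case $P(c)<0$. In this proof $O(\cdot)$ hides factors $2^{\mathrm{poly}(\sigma)}$.

On the unit ball, $s_0(x(z))$ and its reciprocal are $O(1)$. For the reciprocal, $P(x(z))\le0$ and Lemma 3.1 give $\|x(z)\|=O(s_0(x(z)))$, while $\beta(x(z))=1$.

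Put $\delta_z=1-\|z\|^2$. A measure of maximal variance on $\Omega$ satisfies $\mathbb E\delta_z+\|\mathbb Ez\|^2\le\delta$. In particular, $\mathbb Ex(z)=c+O(\sqrt\delta)$.

For $z\in\Omega$ we have $u_i(x(z))\le\delta_z/\varepsilon$ and $P(x(z))\le0$. Identity (6), applied to $x=x(z)/s_0(x(z))$, gives $\|x^+-\tau x^-\|=O(\sqrt{\delta_z})$. Iterating this estimate along the coordinates yields

$$x(z)=s_0(x(z))\,\Phi(\tau,\xi)+O(\sqrt{\delta_z}),\qquad |\tau|,\|\xi\|=O(1).$$

Applying $(\pi^2)[\cdot]$ and taking expectations gives $\mathbb E\pi(\tau)^2=O(\sqrt\delta)$. If $j(z)$ is a node nearest to $\tau$, then $|\pi(\tau)|\ge2^{-K}|\tau-j(z)|$. Hence $\mathbb E|\tau-j(z)|=O(\delta^{1/4})$.

Let $c^{(j)}=\mathbb E[x(z)\mathbf 1_{j(z)=j}]$. This vector is within $O(\delta^{1/4})$ of the linear span of the points $\Phi(j,\xi)$. Applying $\ell_j[\cdot]$ to $\sum_ic^{(i)}=c+O(\sqrt\delta)$ shows that

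$$c^{(j)}=\tfrac1K\Phi(j,\xi_j)+O(\delta^{1/4})$$

for some $\xi_j=O(1)$. Also $P(c^{(j)})\le0$, since $c^{(j)}$ is a nonnegative multiple of $x(\bar z)$ for some $\bar z$ in the unit ball. By (5), the $\xi_j$ satisfy (4) up to errors $O(\delta^{1/4})$.

The Vandermonde matrix has a rational right inverse of polynomial size. A correction of size $O(\delta^{1/4})$ therefore makes the equations exact, and then $\xi_j=\kappa_j(p-p_j)$ for the required $p$. ∎

**THEOREM 4.5.** *Given a regular instance and an integer $l$ in unary, it is P-hard under NC reductions to distinguish $R_{\mathbb R}^2=1$ from $R_{\mathbb R}^2\le1-2^{-l}$.*

*Proof.* We reduce from monotone circuit evaluation [14]. Number the gates $1,\dots,d$ in topological order, with output $d$. Impose the following inequalities on $p=(p^{(1)},\dots,p^{(d)})$:

* $p^{(g)}\le0$ for a false input $g$;
* $p^{(g)}\le p^{(a)}$ and $p^{(g)}\le p^{(b)}$ for $g=a\wedge b$;
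* $p^{(g)}\le p^{(a)}+p^{(b)}$ for $g=a\vee b$;
* $p^{(d)}\ge1$.

Put $\gamma=2^{-d-2}$. Write each inequality as $\lambda(p)\le0$ and replace it by the ball

$$\lambda(p)+\gamma\Big(\frac{\|p\|^2}{d+1}-1\Big)\le0.$$

Every $0/1$ vector with $\lambda(p)\le0$ is interior to this ball. If the circuit is true, its vector of truth values lies in all the balls.

Conversely, suppose that $p$ violates each ball inequality by at most $\gamma$. Then $\lambda(p)\le2\gamma$ for every $\lambda$, and by induction each false gate has $p^{(g)}\le(2^g-1)2\gamma$. A false output would give $1\le2^{d+1}\gamma=1/2$, which is impossible.

Theorem 3.4 and Lemma 4.4 now give the stated gap, with $l$ polynomial in $d$. The construction uses only rational arithmetic, matrix products, inverses, minors, and binary expansions, in a fixed number of stages. It is therefore in NC. ∎

## 5. Two neighboring problems.

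**5.1. The case $L=I$.** Although $L^TL$ can be arbitrarily close to $I$ in Theorem 3.4, exact equality makes the problem tractable.

**THEOREM 5.1.** *For a regular instance with $L=I$, the real FPS has a subset of at most three points with the same Chebyshev radius. On such instances $\mathrm{RADIUS}_{\mathbb R}$ is in P.*

*Proof.* Write $\mathrm{FPS}=B\cap E$, where $B=\{\|z\|^2\le\eta\}$, $E=\{f\le0\}$, and $f(z)=\|Az-b\|^2-\rho$. Let $B'$ be the smallest enclosing ball, with center $\hat z$ and contact set $\Sigma$. By Lemma 2.1, $\hat z\in\operatorname{conv}\Sigma$, and it suffices to represent $\hat z$ using three contact points.

If $B'=B$, then $\hat z=0$ and some $z\in\Sigma$ has $b^TAz\le0$. Then $f(-z)\le f(z)$, so $-z\in\Sigma$.

If $E\subseteq B'$, then $B'$ is also the smallest ball containing $E$, so $\hat z$ is the center of $E$. Some $z\in\Sigma$ has $\hat z^T(z-\hat z)\ge0$. Its reflection $2\hat z-z$ lies in $E$ and has norm at most $\|z\|$, so it lies in $\Sigma$.

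In the remaining case, a contact point interior to $B$ is a local, nonglobal maximizer of $\|z-\hat z\|^2$ on $E$. A quadratic function on an ellipsoid has at most one such point, by a theorem of Martínez [17]. The other contact points lie on $Z=\partial B\cap\partial B'$.

If $Z$ has more than one point, the two spheres meet transversally. Then $f\ge0$ on $Z$, since otherwise we could leave $B'$ along $\partial B$ while staying in $E$. So $\Sigma\cap Z$, if nonempty, is the set of minimizers of a quadratic function on the sphere $Z$. By the trust-region optimality conditions, this set is the intersection of $Z$ with an affine subspace. Every point of its convex hull is a convex combination of two of its points. Thus three points suffice in all.

It follows that $R_{\mathbb R}^2\ge r$ if and only if there are $z_1,z_2,z_3\in\mathrm{FPS}$ and a probability vector $\omega$ with

$$\sum_{i<j}\omega_i\omega_j\|z_i-z_j\|^2\ge r.$$

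With slack variables, this becomes one polynomial equation of fixed degree in a fixed number of quadratic functions. Real solvability of such an equation is decidable in polynomial time [15]. ∎

**5.2. Three complex ellipsoids.** The advantage of the complex field disappears with one more constraint.

**THEOREM 5.2.** *Given finitely many rational ellipsoids in $\mathbb R^d$, one can compute in polynomial time three Hermitian ellipsoids in some $\mathbb C^n$, with coefficients in $\mathbb Q(\mathrm i)$ and a common interior point, with the following property. Their intersection has Chebyshev radius $1$ if the given ellipsoids have a common point, and smaller radius otherwise. Deciding whether this radius equals $1$ is therefore PosSLP-hard.*

*Proof.* Use the data from the proof of Theorem 3.4. As there, we may assume that $P(c)<0$. Extend all linear maps to the complexified spaces, and all quadratic forms to Hermitian forms, with $g_1=\Re J(x^-,x^+)$. Put $g_3=C\,\Im(\bar s_0s_1)$, and replace $u_1,u_2$ by

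$$u_1=g_1-\tfrac T8g_0,\qquad u_2=g_3-\tfrac T8g_0,\qquad u_3=-g_1-g_3-\tfrac T8g_0.$$

Suppose that $s_0=1$, $P=0$, and all $u_i\le0$. Then $g_0\ge0$ and $|g_1|,|g_3|\le Tg_0/4$. As before, $|s_1|\le T/2$. With $\tau=\Re s_1$,

$$0\le Q(x^+-\tau x^-)=-(T^2-\tau^2)g_0-2\tau g_1+g_3\,\Im s_1\le-\tfrac38T^2g_0.$$

Hence all $u_i$ vanish, and $x=\Phi(\tau,\xi)$ with $\tau$ real and $\xi\in\mathbb C^d$.

Define $U_i$ and $f_i$ for $i=1,2,3$ as in section 3.3. The containment argument of Lemma 3.3 shows that the intersection lies in the unit ball. It also shows that each contact point satisfies $x(z)=s_0(x(z))\Phi(t,\xi)$ with $t$ real. The contact points of the real construction remain contact points, so the radius is $1$ if (4) is solvable.

Conversely, let $\mu$ be a probability measure on the contact set with mean $0$. Then $\int x(z)\,d\mu=c$, and so $\int s_0(x(z))\pi(t)^2d\mu=0$. By (8), $\Re s_0(x(z))=s_0(x(\Re z))>0$. Thus $\mu$ is supported on the fibers $t=1,\dots,K$.

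Applying $\ell_j[\cdot]$ shows that $\int_{t=j}x(z)\,d\mu=\Phi(j,\xi_j)/K$ for some $\xi_j\in\mathbb C^d$. This integral is a positive multiple of $x(\bar z_j)$, where the conditional mean $\bar z_j$ lies in the unit ball. By (7) and (5), $H_j(\xi_j)\le r_j$. The $\xi_j$ also satisfy the equations in (4), so their real parts solve (4). The last assertion follows from Lemma A.1. ∎

## 6. Conclusion.

The reduction of Beck and Eldar to a fixed number of variables has no real counterpart with rational coefficients and polynomial degree. Although the worst-case error of any single rational estimate can be tested exactly in polynomial time, testing whether that estimate is optimal is at least as hard as testing whether arbitrarily many ellipsoids meet.

The lower bound on the number of variables is unconditional. The two computational separations assume PosSLP $\notin$ P and P $\ne$ NC, respectively. None of these results conflicts with polynomial-time approximation. We leave open whether the real problem has an exact SDP formulation with polynomially many variables.

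## Appendix. Exact arithmetic with ellipsoids.

**LEMMA A.1.** *PosSLP reduces in polynomial time to deciding whether finitely many rational ellipsoids have a common point.*

*Proof.* We construct ellipsoids that meet in a single point, which records the entire computation.

*Step 1: bounded values.* Replace the output $N$ by $2N-1$, so that it is nonzero. Represent each intermediate integer as a ratio $a/b$ with $a,b\in[-1,1]$ and $b>0$, starting from $(1,1)$. Use $(aa',bb')$ for a product, and $((ab'\pm a'b)/2,\ bb'/2)$ for a sum or difference.

This gives a sequence $t_1=0,\ t_2=1,\ t_3,\dots,t_q$ in $[-1,1]$. Each later term is $t_at_b$ or $(t_a\pm t_b)/2$ for earlier terms, and the answer is yes exactly when $t_q\ge0$. Each operation at most doubles an absolute error, so every $t_i$ can be approximated within $2^{-l}$ in time polynomial in $q$ and $l$.

*Step 2: unit vectors.* Put $v(t)=(1,t)^T$ and $\Pi(t)=v(t)v(t)^T/(1+t^2)$. For each $i\ge3$ there is a $2\times4$ matrix $B_i$, with entries in $\{0,\pm\frac12,1\}$ and $\|B_i\|_F^2\le2$, such that $v(t_i)=B_i(v(t_a)\otimes v(t_b))$. Introduce unknown matrices $Z_i\in\mathbb R^{2\times2}$ and $Y_i\in\mathbb R^{4\times4}$, and the equations

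$$Z_1-\Pi(0)=0,\qquad Z_2-\Pi(1)=0,$$

$$Y_i-Z_a\otimes Z_b=0,\qquad \operatorname{tr}(B_iY_iB_i^T)\,Z_i-B_iY_iB_i^T=0.$$

They are solved by $Z_i=\Pi(t_i)$ and $Y_i=\Pi(t_a)\otimes\Pi(t_b)$. At this solution the traces lie in $[1/4,2]$.

List the unknowns $Z_1,Z_2,Y_3,Z_3,\dots$ as vector blocks $x_1,\dots,x_M$. Write the equations, in the same order, as $e(x)=0$, and call the solution $x^*$. Every block of $x^*$ has norm $1$. With $h=x-x^*$,

$$e(x)=Dh+E(h),$$

where $E$ is homogeneous quadratic.

The matrix $D$ is block lower triangular. Its diagonal blocks are multiples of $I$ by factors in $[1/4,2]$, and each block row has at most two other nonzero blocks, of bounded norm. Hence $\|D^{-1}\|\le2^{O(M)}$.

Every scalar component of $E(h)$ is at most $\|h\|^2$ in absolute value. Each monomial in the $i$th block of $E$ involves only blocks up to $i$, and at least one of its factors comes from an earlier block. So, for a computable integer $1\le C_0\le2^{O(M)}$,

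$$\|(D^{-1}E(h))_i\|\le C_0\|h_{<i}\|\,\|h_{\le i}\|.$$

*Step 3: a positive definite combination of the equations.* For each $i$,

$$\begin{aligned}\|x_i\|^2-1-2\langle x_i^*,(D^{-1}e(x))_i\rangle&=\|h_i\|^2-2\langle x_i^*,(D^{-1}E(h))_i\rangle\\&\ge\tfrac12\|h_i\|^2-3C_0^2\|h_{<i}\|^2.\end{aligned}$$

Let $w_i=(1+12C_0^2)^{M-i}$, so that $3C_0^2\sum_{j>i}w_j\le w_i/4$. Define

$$F_\lambda(x)=\sum_iw_i(\|x_i\|^2-1)-\langle\lambda,e(x)\rangle,\qquad\lambda^*=2D^{-T}(w_ix_i^*)_{i=1}^M.$$

Summing with the weights $w_i$ shows that $F_{\lambda^*}$ is a quadratic form in $h$ with $F_{\lambda^*}\ge\|h\|^2/4$.

Suppose that $0<\|\lambda-\lambda^*\|_1\le1/8$. Then the quadratic part of $F_\lambda$ is at least $\|h\|^2/8$. Moreover, $F_\lambda(x^*)=0$ and $\nabla F_\lambda(x^*)=-D^T(\lambda-\lambda^*)\ne0$. Thus $\{F_\lambda\le0\}$ is an ellipsoid containing $x^*$.

*Step 4: rational ellipsoids.* The matrix $D$ depends affinely on $x^*$. By Step 1 and the bound on $D^{-1}$, we can compute in polynomial time a rational $\tilde\lambda$ with $\|\tilde\lambda-\lambda^*\|_1<1/16$.

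Take the ellipsoids $\{F_\lambda\le0\}$ for all $\lambda$ obtained by adding $\pm1/16$ to one coordinate of $\tilde\lambda$. These vectors contain $\lambda^*$ in their convex hull, and $F_\lambda$ is affine in $\lambda$. Any common point therefore satisfies $F_{\lambda^*}\le0$, so the intersection is exactly $\{x^*\}$.

Finally, add the ball $\|x\|^2-M-(Z_q)_{12}\le0$. It contains $x^*$ if and only if $t_q/(1+t_q^2)\ge0$, that is, if and only if the PosSLP instance is positive. ∎
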